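# AN ELEMENTARY PROOF OF A DIFFERENTIABILITY THEOREM FOR PLAYER CONVEX GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nikaido-Isoda function turns a player convex generalized Nash equilibrium problem into the constrained minimization of a possibly nonsmooth function $V$. For continuously differentiable data, and under linear independence and Abadie constraint qualifications, Harms, Kanzow and Stein proved that $V$ is Gâteaux differentiable at every local minimizer outside two explicit sets of degenerate points. We give a short proof of this theorem under the same assumptions. It uses no result from parametric optimization, needs optimal responses and multipliers only at the minimizer itself, and yields Fréchet differentiability directly.

**Key Words:** Generalized Nash equilibrium problem, Nikaido-Isoda function, optimal value function, upper subgradient, Fréchet differentiability.

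**AMS subject classifications:** 91A10, 90C31.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), a vector $x=(x^1,\ldots,x^N)\in\mathbb{R}^n$ is chosen by $N$ players. Player $\nu$ selects the block $x^\nu\in\mathbb{R}^{n_\nu}$, takes the remaining blocks $x^{-\nu}$ as given, and minimizes $\theta_\nu(x^\nu,x^{-\nu})$ over

$$X_\nu(x^{-\nu}) := \{x^\nu\in\mathbb{R}^{n_\nu} \mid g^\nu(x^\nu,x^{-\nu})\le 0\},$$

where $\theta_\nu:\mathbb{R}^n\to\mathbb{R}$ and $g^\nu:\mathbb{R}^n\to\mathbb{R}^{m_\nu}$. An equilibrium is a point at which all $N$ choices are optimal. The following assumption is in force throughout.

**Assumption 1.1 (Smoothness and player convexity)** *All functions $\theta_\nu$ and $g_i^\nu$ are continuously differentiable, and they are convex in $x^\nu$ for each fixed $x^{-\nu}$.*

Using the function of Nikaido and Isoda [12] in the regularized form of [6], Dreves, Kanzow and Stein [3] described the equilibria as the zeros of a nonnegative function $V$ on a set $W$. Harms, Kanzow and Stein [7, Theorem 4.10] showed that, under constraint qualifications, $V$ is differentiable at all its local minimizers on $W$ except certain degenerate ones. They treat quasi-variational inequalities in [8], and the smoothness of $V$ for linear games is characterized in [15].

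The proof in [7] rests on the theorem on directional derivatives of optimal value functions [5, 9, 14], which is usually established by following the solutions and multipliers of perturbed problems to their limits. The resulting formula is combined with Kyparisis' characterization of unique multipliers [10], a lemma on the gradient of the Lagrangian, and the Lemma of Farkas, which supplies a second family of multipliers.

Our proof bypasses the directional derivative theorem, because at a possible kink of $V$ one inequality is enough. By weak duality, every choice of the players' multipliers bounds $V$ from above to first order. At a local minimizer, the slopes of all these bounds lie in one subspace, and this already gives the degeneracy condition of [7]. The opposite inequality is needed only in the regular case, where it follows by moving along a straight line. We never solve a perturbed problem, and we need no multipliers for the constraints of $W$. A change of variables removes the gradient lemma. Beyond calculus and elementary convexity, the only result we quote is the Karush-Kuhn-Tucker (KKT) theorem.

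The individual devices have precedents. Lagrangian bounds and feasible line segments are classical in sensitivity analysis [1, 4, 5, 9]. The principle that *every* upper subgradient satisfies the first order condition at a minimizer is developed by Mordukhovich [11], and Clausen and Strub [2] use a similar idea to exclude kinks at optimal choices. Lemma 3.3 is one half of the result of [10], which we prove for completeness. The final comparison of two multipliers of one player is taken from [7].

Section 2 introduces $V$ and the change of variables. Section 3 contains three lemmas about a single player, and Section 4 derives the theorem (Theorem 4.3). Some final remarks follow in Section 5.

## 2 Reformulation in Terms of Unilateral Deviations

Put $\Omega(x):=X_1(x^{-1})\times\ldots\times X_N(x^{-N})$ and

$$W_\nu:=\{x\in\mathbb{R}^n\mid g^\nu(x)\le0\},\qquad W:=\bigcap_{\nu=1}^N W_\nu,\qquad I_0^\nu(x):=\{i\mid g_i^\nu(x)=0\}.$$

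With the Euclidean norm, the function to be minimized over $W$ is

$$V(x):=\sup_{y\in\Omega(x)}\ \sum_{\nu=1}^N\Big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})-\frac\alpha2\|y^\nu-x^\nu\|^2\Big].$$

For $\alpha>0$ and $x\in W$, the supremum is attained at a unique point $y(x)$, by strong concavity and since $x\in\Omega(x)$. As in [7], we also admit $\alpha=0$, provided that the maximizer $y(x)$ still exists and is unique for $x\in W$. The proofs treat both cases together. We write

$$z_\nu(x):=(y^\nu(x),x^{-\nu})\in W_\nu .$$

In place of $y^\nu$ we use the deviation $u=(y^\nu,x^{-\nu})-x$, which ranges over the subspace $U_\nu:=\{u\in\mathbb{R}^n\mid u^{-\nu}=0\}$. Whenever $\Omega(x)\neq\emptyset$, we have

$$V(x)=\sum_{\nu=1}^N\big[\theta_\nu(x)-\varphi_\nu(x)\big] \tag{1}$$

with

$$\varphi_\nu(x):=\inf\Big\{\theta_\nu(x+u)+\frac\alpha2\|u\|^2\ \Big|\ u\in U_\nu,\ g^\nu(x+u)\le0\Big\}. \tag{2}$$

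Here $\inf\emptyset=+\infty$. For $x\in W$ and $z:=z_\nu(x)$, the unique solution of (2) is $z-x$. Its multiplier set $KKT_\nu(x)$ consists of all $\gamma\in\mathbb{R}^{m_\nu}$ with

$$\nabla_{x^\nu}\theta_\nu(z)+\alpha(z^\nu-x^\nu)+\sum_i\gamma_i\nabla_{x^\nu}g_i^\nu(z)=0,\qquad \gamma\ge0,\qquad \gamma^\intercal g^\nu(z)=0. \tag{3}$$

By the KKT theorem for convex programs [13, Theorems 28.2 and 28.3], $KKT_\nu(x)$ is nonempty if $X_\nu(x^{-\nu})$ satisfies the Slater condition, that is, if $g^\nu(y^\nu,x^{-\nu})<0$ for some $y^\nu$.

A multiplier $\gamma$ splits $I_0^\nu(z)$ into the set $I_{0+}$ of indices with $\gamma_i>0$ and the set $I_{00}$ of indices with $\gamma_i=0$. The strict Mangasarian Fromovitz constraint qualification (SMFCQ) *holds with* $\gamma$ if the vectors $\nabla_{x^\nu}g_i^\nu(z)$, $i\in I_{0+}$, are linearly independent and some $w\in U_\nu$ satisfies

$$\nabla g_i^\nu(z)^\intercal w=0,\quad i\in I_{0+},\qquad\quad \nabla g_i^\nu(z)^\intercal w<0,\quad i\in I_{00}. \tag{4}$$

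Player $\nu$ *violates SMFCQ* at $y^\nu(x)$ if it holds with no $\gamma\in KKT_\nu(x)$.

## 3 First Order Estimates for a Single Player

In this section we fix $\bar x\in W$, a player $\nu$, and a multiplier $\gamma\in KKT_\nu(\bar x)$. We put $\bar z:=z_\nu(\bar x)$, $\bar u:=\bar z-\bar x$, and

$$p_\nu(\gamma):=\nabla\theta_\nu(\bar z)+\sum_{i\in I_0^\nu(\bar z)}\gamma_i\nabla g_i^\nu(\bar z). \tag{5}$$

We drop the index $\nu$, write $p$ for the vector (5), and define, for $u\in U$,

$$f(x,u):=\theta(x+u)+\frac\alpha2\|u\|^2,\qquad L(x,u):=f(x,u)+\gamma^\intercal g(x+u).$$

Then $\nabla_xL(\bar x,\bar u)=p$. By (3), $\bar u$ is a stationary point of the convex function $L(\bar x,\cdot)$ on $U$, and

$$L(\bar x,u)\ \ge\ L(\bar x,\bar u)\ =\ \varphi(\bar x)\qquad\text{for all }u\in U. \tag{6}$$

We call $u\in U$ *feasible for* $x$ if $g(x+u)\le0$.

**Lemma 3.1** *For each $\varepsilon>0$, all sufficiently small $h\in\mathbb{R}^n$ satisfy*

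$$\varphi(\bar x+h)\ \ge\ \varphi(\bar x)+p^\intercal h-\varepsilon\|h\|.$$

**Proof.** Write $x=\bar x+h$. Choose $r>0$ such that $\|\nabla_xL(x,u)-p\|\le\varepsilon$ whenever $\|h\|\le r$ and $\|u-\bar u\|\le r$. If such a $u$ is feasible for $x$, the mean value theorem and (6) give

$$f(x,u)\ \ge\ L(x,u)\ \ge\ L(\bar x,u)+p^\intercal h-\varepsilon\|h\|\ \ge\ \varphi(\bar x)+p^\intercal h-\varepsilon\|h\|.$$

For the remaining $u$, consider the continuous function

$$M(x,u):=\max\{f(x,u)-\varphi(\bar x),\ g_1(x+u),\ldots,g_m(x+u)\}.$$

Since $\bar u$ is the unique solution of (2) at $\bar x$, the function $M(\bar x,\cdot)$ vanishes at $\bar u$ and is positive elsewhere on $U$. By compactness there is a $c>0$ such that, for all small $h$, we have $M(x,\bar u)<c$, while $M(x,u)>c$ on the sphere $\|u-\bar u\|=r$ in $U$. As $M(x,\cdot)$ is convex on $U$, it also exceeds $c$ outside this sphere. Hence, for small $h$, every feasible $u$ with $\|u-\bar u\|>r$ satisfies

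$$f(x,u)\ >\ \varphi(\bar x)+c\ \ge\ \varphi(\bar x)+p^\intercal h .$$

Taking the infimum over all feasible $u$ completes the proof. □

The next two lemmas deal with the cases in which SMFCQ holds and fails.

**Lemma 3.2** *If SMFCQ holds with $\gamma$, then $\varphi$ is finite near $\bar x$ and Fréchet differentiable at $\bar x$ with gradient $p$.*

**Proof.** By Lemma 3.1 it suffices to show

$$\limsup_{h\to0}\ \frac{\varphi(\bar x+h)-\varphi(\bar x)-p^\intercal h}{\|h\|}\ \le\ 0. \tag{7}$$

Take a sequence $h_k=t_kd_k$ which realizes this upper limit, with $t_k\searrow0$, $\|d_k\|=1$ and $d_k\to d$. Given $\varepsilon>0$, there is a $v\in U$ with

$$\nabla g_i(\bar z)^\intercal(d+v)=-\varepsilon,\quad i\in I_{0+},\qquad\quad \nabla g_i(\bar z)^\intercal(d+v)<0,\quad i\in I_{00}.$$

Indeed, the equations are solvable by linear independence, and adding a large multiple of $w$ from (4) enforces the inequalities.

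Put $x_k:=\bar x+h_k$ and $u_k:=\bar u+t_kv$. Then $x_k+u_k=\bar z+t_k(d+v)+o(t_k)$, so $u_k$ is feasible for $x_k$ when $k$ is large. Since $L(\bar x,\cdot)$ is stationary on $U$ at $\bar u$, first order expansion gives

$$\varphi(x_k)\ \le\ L(x_k,u_k)-\gamma^\intercal g(x_k+u_k)\ =\ \varphi(\bar x)+p^\intercal h_k+t_k\,\varepsilon\sum_i\gamma_i+o(t_k).$$

Thus the upper limit in (7) is at most $\varepsilon\sum_i\gamma_i$, and $\varepsilon$ was arbitrary. □

**Lemma 3.3** *If SMFCQ does not hold with $\gamma$, then $KKT(\bar x)$ contains a multiplier $\tilde\gamma\ne\gamma$.*

**Proof.** Put $a_i:=\nabla_{x^\nu}g_i(\bar z)$. It suffices to find a vector $\delta\neq0$, supported on $I_0(\bar z)$, with $\sum_i\delta_ia_i=0$ and $\delta_i\ge0$ for $i\in I_{00}$. Then $\gamma+t\delta$ satisfies (3) for small $t>0$.

Such a $\delta$ exists if the $a_i$, $i\in I_{0+}$, are linearly dependent. Otherwise (4) is unsolvable, and in particular $I_{00}\ne\emptyset$. Let $b$ be the point of least norm in the closed convex set

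$$C:=\operatorname{conv}\{a_i\mid i\in I_{00}\}+\operatorname{span}\{a_i\mid i\in I_{0+}\}.$$

Then $a^\intercal b\ge\|b\|^2$ for all $a\in C$, which forces $a_i^\intercal b=0$ for $i\in I_{0+}$. If $b$ were nonzero, the vector $w\in U$ with $w^\nu=-b$ would solve (4). Hence $0\in C$, and the coefficients in a representation of $0$ form the required $\delta$. □

**Example 3.4** In [7, Example 3.2], the second of two players has $\theta_2(x)=x_2$ and $g^2(x)=(x_1^2+x_2^2-1,\,-x_1-x_2)$, and $\alpha=0$. At a point $\bar x\in W$ with $\bar x_1=1/\sqrt2$, this player's multipliers are $(t,1-\sqrt2\,t)$ with $0\le t\le1/\sqrt2$. Formula (5) gives the slopes $(2\sqrt2\,t-1,\,0)$, which fill $[-1,1]\times\{0\}$. These are exactly the slopes of the affine functions that support $\varphi_2(x)=\max\{-x_1,-\sqrt{1-x_1^2}\}$ from below at its kink. ◊

## 4 Differentiability at Local Minimizers

For $x\in W_\nu$ let

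$$A_\nu(x):=\operatorname{span}\{\nabla g_i^\nu(x)\mid i\in I_0^\nu(x)\},$$

and for $x\in W$ let $A(x):=A_1(x)+\ldots+A_N(x)$. In this notation, the degenerate point sets of [7] are

$$\begin{aligned}
D_1&:=\{x\in W\mid \text{some } X_\nu(x^{-\nu}) \text{ violates the Slater condition}\},\\
D_2&:=\{x\in W\mid \text{some } KKT_\nu(x) \text{ is not a singleton}\},\\
D_3&:=\{x\in D_2\mid A(x)\cap A_\mu(z_\mu(x))\ne\{0\}\text{ for every player }\mu\text{ violating SMFCQ at }y^\mu(x)\}.
\end{aligned}$$

We impose the same two constraint qualifications as [7].

**Assumption 4.1 (Joint LICQ)** *For each $\nu$ and each $x\in W_\nu$, the gradients $\nabla g_i^\nu(x)$, $i\in I_0^\nu(x)$, are linearly independent.*

**Assumption 4.2 (Abadie condition in $W$)** *At each $x\in W$, the tangent cone*

$$\mathcal T_W(x):=\{d\mid \exists\, t_k\searrow0,\ d_k\to d:\ x+t_kd_k\in W\}$$

*equals $\{d\mid \nabla g_i^\nu(x)^\intercal d\le0,\ i\in I_0^\nu(x),\ \nu=1,\ldots,N\}$.*

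**Theorem 4.3 (cf. [7, Theorem 4.10])** *Under Assumptions 1.1, 4.1 and 4.2, let $\bar x$ be a local minimizer of $V$ on $W$. Then $\bar x\in D_1\cup D_3$, or $V$ is Fréchet differentiable, and hence Gâteaux differentiable, at $\bar x$.*

**Proof.** Let $\bar x\notin D_1$, so that each player has a multiplier $\gamma^\nu\in KKT_\nu(\bar x)$. If no player violates SMFCQ, then $V$ is Fréchet differentiable at $\bar x$ by (1) and Lemma 3.2.

Otherwise, let $\mu$ be any player who violates SMFCQ. Lemma 3.3 provides a multiplier $\tilde\gamma^\mu\ne\gamma^\mu$, so $\bar x\in D_2$. By (1) and Lemma 3.1, the vector

$$s:=\sum_{\nu=1}^N\big[\nabla\theta_\nu(\bar x)-p_\nu(\gamma^\nu)\big]$$

satisfies

$$0\ \le\ V(x)-V(\bar x)\ \le\ s^\intercal(x-\bar x)+o(\|x-\bar x\|)\qquad\text{as }x\to\bar x\text{ in }W.$$

Hence $s^\intercal d\ge0$ for all $d\in\mathcal T_W(\bar x)$. By Assumption 4.2 this cone contains the subspace $A(\bar x)^\perp$, and therefore $s\in A(\bar x)$.

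The same argument applies to the vector $\tilde s$ obtained by replacing $\gamma^\mu$ with $\tilde\gamma^\mu$. With $\bar z:=z_\mu(\bar x)$, formula (5) now gives

$$s-\tilde s\ =\sum_{i\in I_0^\mu(\bar z)}(\tilde\gamma_i^\mu-\gamma_i^\mu)\,\nabla g_i^\mu(\bar z)\ \in\ A(\bar x)\cap A_\mu(\bar z).$$

This vector is nonzero by Assumption 4.1. Since $\mu$ was an arbitrary player violating SMFCQ, we conclude that $\bar x\in D_3$. □

**Remark 4.4** The Slater condition entered only through the existence of multipliers. Theorem 4.3 therefore remains true if $D_1$ is replaced by its subset $\{x\in W\mid KKT_\nu(x)=\emptyset\text{ for some }\nu\}$. Moreover, Assumption 4.1 was used only at the points $z_\mu(\bar x)$, and Assumption 4.2 only through the inclusion $A(\bar x)^\perp\subset\mathcal T_W(\bar x)$. ◊

## 5 Final Remarks

It is observed informally in [7] that $V$ behaves like a concave function at its kinks. Lemma 3.1 is a precise form of this observation, valid wherever multipliers exist. It allows the theorem to be proved without knowing whether $V$ has directional derivatives at such points.

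The Fréchet differentiability in Theorem 4.3 can also be extracted from [7, Theorems 4.1 and 4.4], since in finite dimensions a linear Hadamard directional derivative is a Fréchet derivative. The contribution of this note is the direct argument, together with the relaxation of the Slater condition in Remark 4.4.
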